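# Memorization Does Not Guarantee Unlearning: An Almost Sure Stability Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang & Khanna (2026) analyze descent–ascent unlearning through linear stability. They read divergence of the second moment as escape from the trained model, describe a frontier between escape and resistance, and argue that memorized data are easy to forget. We show that none of these conclusions extends, in general, from second moments to individual runs. Our examples have a *memorized direction*, which the forget loss sees and no retain sample sees. Full-batch unlearning escapes along it, and the mini-batch second moment diverges. First, for every step size in $(0,1)$, forget weight and batch size, we construct such a least-squares problem on which mini-batch unlearning converges to the trained model almost surely, from every initialization. The forget Hessian has condition number only nearly linear in the inverse step size. Second, with Hessians of higher rank, the almost sure escape rate can approximate, up to a change of time scale, **any continuous function** of the step size and forget weight. The stability frontier can therefore have any shape, even at arbitrarily small step sizes.

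## 1 Introduction

A common way to remove training samples from a model is to descend on the loss of the data to be retained while ascending on the loss of the data to be forgotten (Kurmanji et al., 2023). Near an interpolating minimum, this procedure is a product of random matrices. Chang & Khanna (2026) give a coherence condition under which the second moment of the iterates diverges, and interpret it as a guarantee that the algorithm leaves the minimum. They also argue that memorization helps, because memorized samples occupy directions that the rest of the data does not hold in place.

A deletion request is served by one run of the algorithm, so the natural improvement of this theory is a version that holds along typical runs. Moments and typical behavior are known to differ even in dimension one (Ziyin et al., 2023). However, those examples need descent to act on the coordinate in question. They leave open the case that matters most here, where the step size is small and the forget set has a direction of its own. We show that the improvement fails in this case too.

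**Our approach.** We study the top Lyapunov exponent of the update. Informally, our examples contain a memorized coordinate $x$ and shared coordinates $y$ on which descent and ascent nearly cancel. A rarely sampled forget example copies a small multiple of $x$ into $y$, where it grows for a while before it dies out. If a second such example arrives in time, it feeds the copy back and multiplies $x$ by roughly $1\pm v$, with a random sign. This is neutral for the mean and increases the second moment, but it changes $\log|x|$ by $\frac12\log(1-v^2)<0$ on average. We make this effect outweigh the direct ascent on $x$.

**Contributions.** (1) *Does memorization force escape?* It does not, even for least squares with scalar outputs (Theorem 3.7). Started from the exactly retrained model, the unlearning algorithm relearns the forget set. (2) *What can the almost sure frontier look like?* Any two disjoint compact sets of hyperparameters can be placed on opposite sides of it (Theorem 3.8 and Corollary 3.9). In particular, raising the forget weight can switch escape on and off any number of times. (3) *Can a larger margin repair the coherence criterion?* The criterion can hold by any factor, throughout any compact set of hyperparameters and in the presence of a memorized direction, while almost every run returns to the trained model (Corollary 3.9).

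## 2 Related Work

**Linear stability.** Mean-square stability of SGD was studied by Wu et al. (2018) and Ma & Ying (2021), and its exact threshold was found by Mulayoff & Michaeli (2024). Dexter et al. (2024) introduced Hessian coherence. Chemnitz & Engel (2024) showed that a Lyapunov exponent decides which minima SGD can reach. The closest examples to ours are those of Ziyin et al. (2023), where SGD converges to saddles that are unstable in mean square and has intricate phase diagrams. Their solvable examples reduce to scalar recursions. By Proposition 3.2, commuting Hessians cannot give our results.

**Random matrix products.** Linear systems can be stabilized by rotational noise (Arnold et al., 1983), whereas our matrices are symmetric. For positive definite matrices $J$ satisfying gap and alignment hypotheses, Lemm & Sutter (2020) bound the exponent from below by $\lambda_{\max}(\mathbb E\log J)$ minus an error term. Our examples show that, without such hypotheses, the two quantities can have opposite signs.

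We borrow three ideas. The first is the breakdown of the law of large numbers in the random energy model (Derrida, 1981; Ben Arous et al., 2005). The second is exponential tilting combined with renewal theory (Kesten, 1973; Goldie, 1991). The third is that a weak coupling can shift an exponent by a fractional power of its strength (Derrida & Hilhorst, 1983; Genovese et al., 2017). That shift is positive for their entrywise positive matrices, and we arrange for it to be negative.

**Theory of unlearning.** Mavrothalassitis et al. (2025) show that descent–ascent can end far from the retrained solution in logistic regression. The failure studied here has a different cause. Full-batch descent–ascent escapes on our instances, and the resistance is created by sampling.

## 3 Theory

### 3.1 Background

**Unlearning update rule.** A dataset consists of a retain set $D_r$ and a forget set $D_f$, of sizes $n_r$ and $n_f$. The losses are $\frac12(w-w^*)^TH_i(w-w^*)$ with $H_i\succeq0$, and we translate so that $w^*=0$. Let $H_R$ and $H_F$ be the average Hessians of the two sets. The dataset is *normalized* if every $H_i\preceq I$.

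Fix a batch size $B$, and let $\theta=(\eta,\alpha)\in(0,1)^2$ collect the step size and the forget weight. The update is

$$
w_{k+1}=J_kw_k,\qquad J_k=I-s\sum_{i\in D_{r,k}}H_i+t\sum_{i\in D_{f,k}}H_i,\qquad s=\frac{\eta(1-\alpha)}B,\quad t=\frac{\eta\alpha}B. \tag{1}
$$

All batches are independent. Under *fixed-size sampling*, each is a uniform $B$-element subset. Under *Bernoulli sampling*, used by Chang & Khanna, each sample is included independently with probability $B/n_r$ or $B/n_f$. For normalized data and fixed-size sampling, $(1-\eta)I\preceq J_k\preceq(1+\eta)I$, so no step overshoots.

**Mean-square divergence.** Theorem 3.6 of Chang & Khanna (2026) states that $\mathbb E\|w_k\|^2\to\infty$ for $w_0\sim\mathcal N(0,I)$ under a coherence criterion. For $n_r=n_f=n$, the criterion reads

$$
\lambda_{\max}(D)\ \ge\ \frac{\sqrt2\,\sigma}{\eta\, n\sqrt{n/B-1}}. \tag{2}
$$

Here $D$ is the average of the matrices $D_{ij}=(1-\alpha)H_i+\alpha H_j$ over $i\in D_r$ and $j\in D_f$. The coherence is $\sigma=\lambda_{\max}(S)/\max\|D_{ij}\|$, where $S$ is the $n^2\times n^2$ matrix with entries $\|D_{ij}^{1/2}D_{i'j'}^{1/2}\|_F$.

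**Almost sure escape.** By Furstenberg & Kesten (1960), almost surely

$$
\gamma(\theta):=\lim_k\tfrac1k\log\|J_{k-1}\cdots J_0\|=\inf_k\tfrac1k\mathbb E\log\|J_{k-1}\cdots J_0\|.
$$

If $\gamma<0$, then almost surely $w_k\to0$ exponentially for every $w_0$, and we say that the model *resists*. If $\gamma>0$, then $\|w_k\|\to\infty$ almost surely for Gaussian $w_0$, and we say that it *escapes*. The latter follows from Borel–Cantelli, since $\Pr(\|Mw_0\|<k^{-2}\|M\|)\le k^{-2}$ for each fixed matrix $M$.

**Definition 3.1 (Memorized direction).** A unit vector $e_0$ is a *memorized direction* if $H_Re_0=0$ and $H_Fe_0=\mu e_0$ for some $\mu>0$.

The component of the trained model along $e_0$ is determined by the forget set and is invisible to every retain sample. The usual indicators all predict escape in this situation.

**Proposition 3.2.** *Suppose that $e_0$ is a memorized direction. For every $\theta$:*

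1. *The full-batch iteration started at $e_0$ gives $w_k=(1+\eta\alpha\mu)^ke_0$. Its forget loss diverges and its retain loss stays zero.*
2. *Under either sampling scheme, $\mathbb E\|w_k\|^2\ge(1+\eta\alpha\mu)^{2k}$ for $w_0\sim\mathcal N(0,I)$.*
3. *For normalized data and fixed-size sampling, $\lambda_{\max}(\mathbb E\log J_0)>0$. If the Hessians commute, this number equals $\gamma$.*

### 3.2 Clock Systems and Probes

We design the examples in continuous time and then convert them to datasets.

**Definition 3.3 (Clock system).** A *clock system* is a finite list of matrices $0\preceq H_i\preceq I$. Each is marked retain or forget and has an independent Poisson clock of rate $\rho_i>0$. When clock $i$ rings, $w$ is multiplied by $I-sH_i$ or $I+tH_i$, according to its mark. The exponent is $\Gamma(\theta)=\lim_\tau\tau^{-1}\log\|M_\tau\|$, where $M_\tau$ is the product up to time $\tau$.

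The system *memorizes* a unit vector $e_0$ if two conditions hold. All retain matrices annihilate $e_0$. The forget clocks split into groups of equal rate such that $e_0$ is an eigenvector of the sum of the matrices in each group, with at least one positive eigenvalue.

**Lemma 3.4 (From clocks to datasets).** *The exponent $\Gamma$ of a clock system is continuous in $\theta$. Let $K\subset(0,1)^2$ be compact and $\epsilon>0$. Form a dataset from $\lceil k_0\rho_i\rceil$ copies of each $H_i$, padded with zero Hessians to $n_r=n_f=n$, and put $Z=n/(Bk_0)$. For all large $k_0$, and then all large $n$:*

1. *Under fixed-size sampling, $|Z\gamma-\Gamma|\le\epsilon$ on $K$.*
2. *Under Bernoulli sampling, $Z\gamma\le\Gamma+\epsilon$ on $K$, and $Z\gamma\ge\Gamma-\epsilon$ outside a subset of $K$ of area at most $\epsilon$.*

*If the system memorizes $e_0$, then $e_0$ is a memorized direction of the dataset.*

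Both of our constructions have the following form.

**Definition 3.5 (Probed process).** Write $w=(x,y)\in\mathbb R\oplus\mathbb R^m$ and $e_0=(1,0)$. Finitely many independent *background* clocks multiply $y$ by fixed invertible matrices and leave $x$ unchanged. Their product over an interval of length $\tau$ is denoted $Y_\tau$. Independently, *probes* arrive at rate $r$ and multiply $w$ by

$$
P=I+\kappa bb^T,\qquad b=(\beta,u),\qquad 0<\kappa\le\tfrac12,\quad 0<\beta\le1 .
$$

Each $u$ is drawn independently and uniformly from a finite set of unit vectors with mean zero. With $u,u',Y_\tau$ independent, set

$$
c=\Big(\frac{\kappa\beta}{1+\kappa\beta^2}\Big)^2,\qquad \xi_\tau=c\,u'^TY_\tau u .
$$

For $\delta\in(0,\frac12]$ and real $v$, write $\log_\delta v=\log\max(|v|,\delta)$.

**Lemma 3.6 (Two-probe expansion).** *Let $p,\omega\in(0,1]$, $T\ge1$ and $rT\le1/100$. Suppose that $\mathbb E\|Y_\tau\|^p\le3$ for all $\tau$, and $\mathbb E\|Y_\tau\|^p\le\omega$ for $\tau\ge T$. The exponent $\Gamma$ of the probed process satisfies the following.*

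1. ***(Upper bound)*** *With $C_\delta$ depending only on $\delta$,*
$$
\Gamma\le r\kappa\beta^2+r^2\int_0^{2T}\mathbb E\log_\delta(1+\xi_\tau)\,d\tau+\frac{C_\delta}{p}\big(r^3T^2c^p+r\omega\big). \tag{3}
$$
2. ***(Lower bound)*** *Suppose also that $u$ ranges over the $m+1$ vertices of a regular simplex and that $\omega\le c^p/(4m)$. Suppose that the background consists of a clock of rate one multiplying $y$ by a scalar in $[\frac12,1]$, and a clock multiplying $y$ by a scalar at least $1$. Then $\Gamma\ge-C_mc^p\log(1/c)$, with $C_m$ depending only on $m$.*

*Discussion.* The first term of (3) is the direct ascent on $x$. The second is the feedback from pairs of probes, and it can be negative. Although it is of second order in $r$, it dominates when $\beta$ is small and the background amplifies enough to compensate.

### 3.3 Memorization without Forgetting

**Theorem 3.7 (Resistance in least squares).** *Let $B\ge1$ and $(\eta,\alpha)\in(0,1)^2$, and put $h=\eta\min(\alpha,1-\alpha)/(2B)$. There is a normalized dataset, with all Hessians of rank at most one, such that:*

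1. *It has a memorized direction.*
2. *$H_F$ is positive definite, with condition number at most $Ch^{-1}\log^{48}(1/h)$ for an absolute constant $C$.*
3. *$\gamma(\eta,\alpha)<0$ under both sampling schemes.*

*Discussion.* Writing $H_i=a_ia_i^T$, this is linear regression with features $a_i$ and labels $a_i^Tw^*$, so no linearization error is involved. The retain data carry no information about $e_0^Tw^*$, and the minimum-norm retrained model has no component along $e_0$. If descent–ascent is started from that model, it almost surely converges to $w^*$ and recovers every forget label.

Part 2 shows that the memorized curvature is not negligible. For fixed $\alpha$, it is at least an $\eta/B$ fraction of $\|H_F\|$, up to constants and logarithms.

### 3.4 The Shape of the Stability Frontier

The dataset in Theorem 3.7 is adapted to one choice of hyperparameters. One might hope that resistance is confined to a narrow window, or at least disappears for good once $\alpha$ passes some threshold. For general positive semidefinite Hessians, the class that Chang & Khanna consider, no statement of this kind holds.

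**Theorem 3.8 (Universality of the escape rate).** *Let $B\ge1$, let $K\subset(0,1)^2$ be compact, let $f:K\to\mathbb R$ be continuous, and let $\epsilon>0$. There are a normalized dataset with a memorized direction and a constant $Z>0$ such that, under fixed-size sampling,*

$$
\sup_{\theta\in K}|Z\gamma(\theta)-f(\theta)|\le\epsilon .
$$

*Under Bernoulli sampling, $Z\gamma\le f+\epsilon$ on all of $K$, and $Z\gamma\ge f-\epsilon$ outside a subset of area at most $\epsilon$.*

**Corollary 3.9.** *Fix $B\ge1$.*

1. *For any disjoint compact sets $K_-,K_+\subset(0,1)^2$, some normalized dataset with a memorized direction resists on $K_-$ and escapes on $K_+$ under fixed-size sampling.*
2. *For any compact $K\subset(0,1)^2$ and any $A\ge1$, some dataset with a memorized direction resists on all of $K$ under both sampling schemes, although the left side of (2) is at least $A$ times the right side throughout $K$.*

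*Discussion.* By Proposition 3.2, all these datasets have the same mean-square phase diagram: they diverge everywhere. Their almost sure phase diagrams are arbitrary. For example, one dataset resists for every $(\eta,\alpha)\in[10^{-6},1-10^{-6}]^2$. Another escapes when $\alpha=0.01$ and resists when $\alpha=0.99$, at the same step size.

These results do not contradict the mean-square statement of Chang & Khanna. They show that its conclusion cannot be strengthened to escape with positive probability, even with an arbitrarily large margin and a memorized direction as additional hypotheses.

## 4 Impact Statement

Divergence of the second moment, escape of the full-batch dynamics, and a direction private to the forget set do not certify, even together, that mini-batch unlearning leaves the trained model for good. Guarantees for individual runs need further information about the per-sample Hessians. Our constructions are worst-case, and they make no claim about how often this failure occurs in practice.

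## A Appendix

### A.1 Discussion about assumptions

Our datasets are very large and contain repeated samples. Most of their Hessians are zero, a device also used in the convergence construction of Chang & Khanna. Resistance survives small perturbations of the Hessians and of $\theta$, by Lemma A.1(2). The statements are asymptotic in time and allow large transient excursions. The constants are not optimized, and we report no simulations.

We do not know whether resistance can occur at small step sizes when all features are linearly independent. In particular, we make no claim about the signal-plus-noise CNN of Chang & Khanna. We also do not prove that the condition number in Theorem 3.7 is optimal, or that Theorem 3.8 holds with rank-one Hessians.

### A.2 Lemmas and proofs

Write $\gamma(\pi)$ for the exponent of an i.i.d. matrix product with law $\pi$.

**Lemma A.1.** *Let $\pi_n\to\pi$ weakly, with all supports in one compact set $\mathcal K$ of matrices.*

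1. *(Furstenberg & Kifer, 1983.) If $\mathcal K\subset GL_d(\mathbb R)$ and no proper nonzero subspace is invariant under the support of $\pi$, then $\gamma(\pi_n)\to\gamma(\pi)$.*
2. *In all cases, $\limsup\gamma(\pi_n)\le\gamma(\pi)$.*

Part 2 holds because $\gamma$ is the infimum, over $k\ge1$ and $a>0$, of the weakly continuous functions $k^{-1}\mathbb E\log\max(\|J_{k-1}\cdots J_0\|,a)$.

**Lemma A.2 (von Bahr & Esseen, 1965).** *For independent centered random variables $U_j$ and $1\le p\le2$, we have $\mathbb E|\sum_jU_j|^p\le2\sum_j\mathbb E|U_j|^p$.*

For $0<p\le1$, $v\in\mathbb R$ and $v'\ge0$, we will use

$$
\log(1+|v|)\le\frac{|v|^p}p,\qquad |\log_\delta(1+v)|\le C_\delta\frac{|v|^p}p,\qquad \log(|v|+v')\le\log_\delta v+\frac{(v'/\delta)^p}p. \tag{4}
$$

The first follows from $(1+|v|)^p\le1+|v|^p$ and implies the third. For the second, the left side is at most $2|v|$ if $|v|\le\frac12$, and at most $\log(1/\delta)+\log(1+|v|)$ otherwise.

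**Proof of Proposition 3.2.** The full-batch matrix is $\bar J=\mathbb EJ_0$, and $\bar Je_0=(1+\eta\alpha\mu)e_0$. This gives part 1. Part 2 follows from $\mathbb E\|w_k\|^2=\mathbb E\|J_{k-1}\cdots J_0\|_F^2\ge\|\bar J^ke_0\|^2$.

For part 3, let $A=I-s\sum_{i\in D_{r,0}}H_i$. Then $J_0\succeq A\succ0$ and $Ae_0=e_0$, so

$$
e_0^T(\log J_0)e_0=\int_0^\infty e_0^T\big[(A+vI)^{-1}-(J_0+vI)^{-1}\big]e_0\,dv .
$$

The integrand is nonnegative, and it equals $v^{-2}e_0^T(J_0-A)e_0+O(v^{-3})$ as $v\to\infty$. Since $\mathbb E\,e_0^T(J_0-A)e_0=\eta\alpha\mu>0$, the expectation of the integral is positive. If the Hessians commute, diagonalize them and apply the law of large numbers in each coordinate. ∎

### A.3 Proof of Lemma 3.4

Let $\pi$ be the law of the matrix applied at one ring, so that $\Gamma=(\sum_i\rho_i)\gamma(\pi)$. The $H_i$ are symmetric, so the space is an orthogonal sum of minimal subspaces invariant under all of them. Every matrix of the form (1) preserves this decomposition, and every exponent below is the maximum of the exponents on the summands.

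On each summand, the support of $\pi$ has no proper nonzero invariant subspace, because $s,t>0$. Lemma A.1(1) shows that $\Gamma$ is jointly continuous in $\theta$ and the positive rates. Hence, for large $k_0$, replacing $\rho_i$ by $n_i/k_0$, where $n_i=\lceil k_0\rho_i\rceil$, changes $\Gamma$ by at most $\epsilon/2$ on $K$. Make this replacement. Equal rates remain equal, which gives the claim about $e_0$.

Call a step *active* if it draws a sample that is not padding. Other steps apply the identity. As $n\to\infty$, a step is active with probability $q_n=(1+o(1))B\sum_in_i/n$, so $Zq_n\to\sum_in_i/k_0$. Given that it is active, it draws exactly one such sample with probability $1-O(1/n)$, and that sample is asymptotically uniform. Thus if $\theta_n\to\theta$, the law $\pi_n$ of an active step at $\theta_n$ converges to the law $\pi$ at $\theta$. The exponent of the dataset is $q_n\gamma(\pi_n)$.

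Under fixed-size sampling, all steps with $\theta\in K$ lie in a compact subset of $GL_d(\mathbb R)$. Lemma A.1(1), applied to each summand, gives $Zq_n\gamma(\pi_n)\to\Gamma(\theta)$. As this holds for every convergent sequence in $K$, the convergence is uniform.

Under Bernoulli sampling, Lemma A.1(2) gives the uniform upper bound in the same way. The possible step matrices form a finite list that does not depend on $n$. The product of their determinants is a polynomial in $\theta$ that equals $1$ at $\eta=0$. Its zero set in $K$ therefore has an open neighborhood of area at most $\epsilon$. On the rest of $K$, Lemma A.1(1) applies as before. ∎

### A.4 Proof of Lemma 3.6

**Blocks.** Call a gap between consecutive probes *long* if it exceeds $2T$, and *short* otherwise. A gap is short with probability $q=1-e^{-2rT}\le2rT\le1/50$. Cut the time axis $T$ units after the start of each long gap.

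The blocks between consecutive cuts are i.i.d. Each consists of three independent parts:

- a stretch without probes, of length $T+\mathrm{Exp}(r)$;
- a core of $N$ probes separated by short gaps, where $\Pr(N=j)=(1-q)q^{j-1}$;
- a stretch without probes, of length $T$.

By Wald's identity, the mean block length is $\mathbb EN/r=1/(r(1-q))$. Therefore

$$
\Gamma=r(1-q)\gamma_G, \tag{5}
$$

where $\gamma_G$ is the exponent of the block matrix $G=(1\oplus Y')\,Q\,(1\oplus Y)$. Here $Q$ is the product over the core.

Let $Y^{(1)},\dots,Y^{(N-1)}$ be the background products in the short gaps, and put $W=2^N\prod_j(1+\|Y^{(j)}\|)$. Since $\|P\|\le2$, we have $\|Q\|\le W$. The moment hypothesis gives $\mathbb E[W^p\mid N]\le8^N$, so

$$
\mathbb EW^p\le10,\qquad \mathbb E[W^p;N\ge3]\le Cq^2 .
$$

Write

$$
e_0^TQe_0=(1+\kappa\beta^2)^N(1+\Xi),\qquad G=(e_0^TQe_0)\,e_0e_0^T+\Delta .
$$

Then $\|\Delta\|\le W(\|Y\|+\|Y'\|+\|Y\|\|Y'\|)$, and independence gives $\mathbb E\|\Delta\|^p\le30\omega$.

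To bound $\Xi$, insert $I=e_0e_0^T+(I-e_0e_0^T)$ in each short gap and expand. The term that stays in the $x$ coordinate is $(1+\kappa\beta^2)^N$. Every other term contains at least two off-diagonal blocks of probes, each of norm $\kappa\beta$. Hence $|\Xi|\le cW$. Moreover, $\Xi=0$ if $N=1$, and $\Xi$ is distributed as $\xi_\tau$ if $N=2$ and the short gap has length $\tau$.

**First part.** By submultiplicativity and (4),

$$
\gamma_G\le\mathbb E\log\|G\|\le\kappa\beta^2\,\mathbb EN+\mathbb E\log_\delta(1+\Xi)+\frac{30\omega}{p\delta}.
$$

In the middle term, blocks with $N=1$ contribute zero, and blocks with $N\ge3$ contribute at most $Cq^2c^p/p$. Blocks with $N=2$ contribute

$$
(1-q)\int_0^{2T}re^{-r\tau}\,\mathbb E\log_\delta(1+\xi_\tau)\,d\tau .
$$

Multiply by $r(1-q)$ and use (5). The weight $(1-q)^2e^{-r\tau}$ lies in $[1-6rT,1]$, and $\mathbb E|\log_\delta(1+\xi_\tau)|\le3C_\delta c^p/p$. Replacing the weight by $1$ thus costs at most $36C_\delta r^3T^2c^p/p$. This proves (3), after enlarging $C_\delta$.

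**Second part.** Let $\mathcal C=\{(x,y):\|y\|\le|x|\}$ and $\|w\|_*=\max(|x|,\|y\|)$. Put $\zeta=|\Xi|+2\|\Delta\|$, so that $\mathbb E\zeta^p\le10c^p+60\omega\le25c^p$. Call a block *good* if $\zeta\le\frac12$. A block is bad with probability at most $50c^p$.

If $w\in\mathcal C$ and the block is good, then $Gw=(x',y')$ satisfies $|x'|\ge(1-\zeta)|x|$ and $\|y'\|\le\zeta|x|$. So $Gw\in\mathcal C$, and $\log\|w\|_*$ decreases by at most $2\zeta^p$.

Next, every nonzero vector enters $\mathcal C$ in one block with probability at least $1/(4(m+1))$. To see this, condition on $N=1$, which has probability at least $\frac12$. Scale the state $(x,y)$ just before the probe to have Euclidean norm one. Since $\mathbb Eu=0$ and $\mathbb Euu^T=I/m$, the new first coordinate satisfies

$$
\mathbb E_u\,x'^2=(1+\kappa\beta^2)^2x^2+\kappa^2\beta^2\|y\|^2/m\ge c/m .
$$

At least one of the $m+1$ values of $u$ therefore gives $|x'|\ge\sqrt{c/m}$. The final $y$ has norm at most $2\|Y'\|$. By Markov's inequality, this exceeds $\sqrt{c/m}$ with probability at most $\omega(2\sqrt{m/c})^p\le\frac12$.

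Start from $e_0$. By induction, at each cut the state lies outside $\mathcal C$ with probability at most $200(m+1)c^p$. For a given block, let $E$ be the event that it starts outside $\mathcal C$ or is bad. Then $\Pr(E)\le C_mc^p$.

On $E$, the quantity $\log\|w\|_*$ decreases by at most $1+R$, where $R$ counts the rings of the contracting clock in the block. Indeed, no other ring decreases the Euclidean norm. The block length $\ell$ is at most $\mathrm{Exp}(r)+2TN$, and $R$ is conditionally Poisson with mean $\ell$. Thus

$$
\mathbb Ee^{rR/4}\le\mathbb Ee^{r\ell/2}\le2\,\mathbb Ee^{N/100}\le3 .
$$

With $R_0=(4/r)\log(1/c)$, it follows that

$$
\mathbb E[R;E]\le R_0\Pr(E)+\mathbb E(R-R_0)_+\le R_0\Pr(E)+12c/r .
$$

Since $c\le\frac14$, the expected increment of $\log\|w\|_*$ in each block is at least $-C_mr^{-1}c^p\log(1/c)$, after enlarging $C_m$. The same bound holds for $\gamma_G$, and (5) completes the proof. ∎

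### A.5 Proof of Theorem 3.7

All constants in this proof are absolute. Note that $h=\min(s,t)/2\le\frac14$. Let $L_0$ be a sufficiently large constant and $L_1=\max\{L_0,(3\log(1/h))^4\}$. Choose an integer $m$ with $L:=\log m\in[L_1,2L_1]$. Set

$$
\nu=1-L^{-3/4},\qquad T=L^2,\qquad r=L^{-6}.
$$

**Construction.** Let $e_0,\dots,e_m$ be the standard basis, and let $b_\pm=(\beta,\pm\mathbf 1/\sqrt m)$, with $\beta\in(0,1]$ chosen below. Use these clocks.

| Mark | Hessian | Rate |
|---|---|---|
| retain, $1\le j\le m$ | $s^{-1}(1-e^{-h})\,e_je_j^T$ | $h^{-2}e^{\nu h/2}$ |
| forget, $1\le j\le m$ | $t^{-1}(e^{h}-1)\,e_je_j^T$ | $h^{-2}e^{-\nu h/2}$ |
| forget, two probes | $t^{-1}h\,b_\pm b_\pm^T$ | $r/2$ each |
| forget | $t^{-1}(e^{h}-1)\,e_0e_0^T$ | $r^2/h$ |

Each Hessian has rank one and norm at most one, and the system memorizes $e_0$.

The matrix $t\sum_{\text{forget}}\rho_iH_i$ is block diagonal. Its $x$ entry lies in $[r^2,1]$, and its $y$ block has spectrum in $[1/(2h),3/h]$. Its condition number is therefore at most $3L^{12}/h\le Ch^{-1}\log^{48}(1/h)$. The rounding in Lemma 3.4 changes each rate by a factor in $[1,2]$ when $k_0$ is large, so it at most doubles this bound. By that lemma with $K=\{\theta\}$, it remains to prove $\Gamma<0$.

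The last clock applies $e^h(1\oplus e^{-h}I)$. Extracting the scalar factor gives $\Gamma=r^2+\Gamma'$. Here $\Gamma'$ is the exponent of a probed process with $\kappa=h$ and

$$
Y_\tau=\operatorname{diag}(z_{1,\tau},\dots,z_{m,\tau})/X_\tau .
$$

The $z_{j,\tau}$ are the i.i.d. products generated by the first two rows. The factor $X_\tau\ge1$ comes from the last row, and $\mathbb E\log X_\tau=r^2\tau$.

**Moments.** We have $\mathbb Ez_{j,\tau}^p=e^{\tau\Lambda(p)}$, where

$$
\Lambda(p)=2h^{-2}\big[\cosh((p-\nu/2)h)-\cosh(\nu h/2)\big].
$$

This function vanishes at $0$ and $\nu$, and $2\le\Lambda''\le3$ on $[0,2]$. Consequently,

$$
\lambda:=\Lambda(1)\in[L^{-3/4},\tfrac32L^{-3/4}],\qquad \Lambda(\tfrac12)\le-\tfrac15,\qquad \chi:=\Lambda'(1)-\lambda=\int_0^1p\Lambda''(p)\,dp\in[1,\tfrac32].
$$

Put $\tau_*=L/\chi$, and choose $\beta$ so that $c=\frac14e^{-\lambda\tau_*}$. This is possible because $\frac14e^{-\lambda\tau_*}\le\frac14e^{-2L^{1/4}/3}\le h^2/4$, whereas $\beta=1$ gives $c\ge h^2/4$. With this choice,

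$$
\kappa\beta^2\le4c/h\le e^{-L^{1/4}/3}.
$$

For $p=1/(2L)$, Jensen's inequality gives

$$
\mathbb E\|Y_\tau\|^p\le\big(\mathbb E\|Y_\tau\|^{1/2}\big)^{1/L}\le(me^{-\tau/5})^{1/L}=e^{1-\tau/(5L)}.
$$

So Lemma 3.6(1) applies with this $p$, with $\omega=e^{1-L/5}$ and with $\delta=\frac12$. After division by $r^2$, the terms of (3) other than the integral sum to at most

$$
L^6e^{-L^{1/4}/3}+CL^{-1}+CL^7e^{-L/5}\le1 .
$$

It therefore suffices to show that the integral in (3) is at most $-3$. That gives $\Gamma'\le-2r^2$ and hence $\Gamma\le-r^2$.

**The feedback integral.** Define

$$
g_\tau=\frac1m\sum_jz_{j,\tau}e^{-\lambda\tau},\qquad v_\tau=\frac{e^{\lambda(\tau-\tau_*)}g_\tau}{4X_\tau}.
$$

Then $\mathbb Eg_\tau=1$, and $\xi_\tau=\pm v_\tau$ with an independent uniform sign. The integrand is $\mathbb EF(v_\tau)$, where

$$
F(v)=\tfrac12\big[\log(1+v)+\log_{\delta}(1-v)\big].
$$

We have $F(v)\le-v^2/2$ on $[0,\frac12]$, and $F(v)\le\log(1+v)$ for all $v\ge0$. For $|\zeta|\le1$, Taylor expansion of $\Lambda$ at $1$ gives

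$$
m^{-\zeta}\,\mathbb E(z_{1,\tau}e^{-\lambda\tau})^{1+\zeta}\le\exp\big(\zeta\chi(\tau-\tau_*)+\tfrac32\zeta^2\tau\big). \tag{6}
$$

We split the integral into three ranges.

*Early times, $\tau\le\tau_*-L^{2/3}$.* Take $\zeta=L^{-1/2}$. A nonnegative $U$ with mean one satisfies $\mathbb E|U-1|^{1+\zeta}\le2\mathbb EU^{1+\zeta}$. So Lemma A.2 and (6) give

$$
\mathbb E|g_\tau-1|^{1+\zeta}\le Ce^{-L^{1/6}}.
$$

If $F(v_\tau)>0$, then $v_\tau>\frac12$, so $g_\tau>2$ and $F(v_\tau)\le g_\tau/4\le|g_\tau-1|^{1+\zeta}$. The positive part of $F$ thus contributes at most $CLe^{-L^{1/6}}$ over this range.

If also $\tau\ge\tau_*-L^{3/4}$, then $g_\tau\in[\frac12,2]$ and $X_\tau\le2$ with probability at least $\frac12$, by Markov's inequality. On that event $v_\tau\in[\frac1{80},\frac12]$. The negative part of $F$ thus contributes at most $-(L^{3/4}-L^{2/3})/(4\cdot80^2)$.

*Intermediate times, $|\tau-\tau_*|\le L^{2/3}$.* Here $\mathbb EF(v_\tau)\le\mathbb Ev_\tau\le\frac14e^{\lambda L^{2/3}}\le1$. The contribution is at most $2L^{2/3}$.

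*Late times, $\tau\ge\tau_*+L^{2/3}$.* Take $\zeta=-L^{-1/2}$. The map $v\mapsto v^{1+\zeta}$ is subadditive, so (6) bounds $\mathbb Eg_\tau^{1+\zeta}$. Using (4) and $\lambda+3/(2L)\le1/(2\sqrt L)$, we get

$$
\mathbb EF(v_\tau)\le2\,\mathbb Ev_\tau^{1+\zeta}\le Ce^{-(\tau-\tau_*)/(2\sqrt L)}.
$$

The contribution is at most $C\sqrt L\,e^{-L^{1/6}/2}$.

The negative term of order $L^{3/4}$ dominates all the others. The integral is therefore at most $-3$ when $L_0$ is large enough. ∎

### A.6 Proof of Theorem 3.8

We use three operations on clock systems, always with independent clocks.

- Multiplying all rates by $a>0$ multiplies $\Gamma$ by $a$.
- The *direct sum* has matrices $H\oplus0$ and $0\oplus H'$, and its exponent is $\max(\Gamma,\Gamma')$. It memorizes a direction if either summand does.
- The *tensor product* has matrices $H\otimes I$ and $I\otimes H'$. Its product up to time $\tau$ is $M_\tau\otimes M'_\tau$, so its exponent is $\Gamma+\Gamma'$. It memorizes $e_0\otimes e_0'$ if the factors memorize $e_0$ and $e_0'$.

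We first build a system that is stable in a band of hyperparameters. We chain such bands to obtain stability on one side of a curve, and then use three curves to isolate a point.

#### Step 1: a band of stability

For $p>0$ and $0<h\le\frac12$, define

$$
\phi_{p,h}(\theta)=\log\frac{(1+th)^p-1}{1-(1-sh)^p}.
$$

This is continuous and strictly increasing in $p$, since the numerator divided by $p$ increases and the denominator divided by $p$ decreases. It tends to infinity with $p$.

Fix $h$ and $\lambda\in\mathbb R$, and let $m=100$. For small $\beta$, put $L=\log(1/\beta)$, $T=L^3$ and $r=L^{-7}$. Define a system on $\mathbb R\oplus\mathbb R^m$ with the following clocks:

- a retain clock of rate $1$ and a forget clock of rate $e^{-\lambda}$, both with Hessian $0\oplus hI$;
- for each vertex $u$ of a regular simplex inscribed in the unit sphere, a forget clock of rate $r/(m+1)$ with Hessian $\frac12(\beta,u)(\beta,u)^T$.

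This system does not depend on $\theta$, and it memorizes $e_0$. It is a probed process with $\kappa=t/2$ and $Y_\tau=z_\tau I$, where $\mathbb Ez_\tau^p=e^{\tau\Lambda(p)}$ and

$$
\Lambda(p)=e^{-\lambda}\big((1+th)^p-1\big)-\big(1-(1-sh)^p\big).
$$

The function $\Lambda$ is convex and has the sign of $\phi_{p,h}(\theta)-\lambda$. On the compact set $K'=\{\theta\in K:\phi_{2/3,h}(\theta)\le\lambda\}$, it has a unique positive root $\nu(\theta)\ge\frac23$, which is continuous in $\theta$. Put $\bar\nu=\min(\nu,\frac56)$.

**Lemma A.3.** *There is an absolute constant $h_0\in(0,\frac12]$ with the following property. If $h\le h_0$, then for some $C=C(K,B,h,\lambda)$, all small $\beta$, and all $\theta\in K'$,*

$$
|\Gamma|\le CL\beta^{2\bar\nu},\qquad\text{and}\qquad \Gamma\le-C^{-1}L^{-14}\beta^{2\nu}\quad\text{if }\nu\le\tfrac56 .
$$

*Proof.* All estimates are uniform on $K'$. By compactness, $\Lambda(\frac12)\le-a$ for some $a>0$. Take $p=\bar\nu-1/L$. Convexity on $[\frac12,\bar\nu]$ gives $\Lambda(p)\le-a/L$. Also $c\asymp\beta^2$, so $c^p\asymp\beta^{2\bar\nu}$. Both parts of Lemma 3.6 apply for small $\beta$, with $\omega=e^{-aL^2}$. Together with (4), they give the first bound.

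Now suppose $\nu\in[\frac23,\frac56]$, and take $\delta=1/200$. The inner product $u'^Tu$ equals $1$ with probability $1/(m+1)$, and equals $-1/m$ otherwise. The integrand in (3) is therefore $\mathbb EF(v_0z_\tau)$, where $v_0=c/m$ and

$$
F(v)=\frac{m\log_\delta(1-v)+\log(1+mv)}{m+1}.
$$

For $0<\nu<1$ we have the classical integrals

$$
\int_0^\infty\frac{\log(1+v)}{v^{1+\nu}}\,dv=\frac{\pi}{\nu\sin\pi\nu},\qquad \int_0^\infty\frac{\log|1-v|}{v^{1+\nu}}\,dv=\frac{\pi\cos\pi\nu}{\nu\sin\pi\nu}.
$$

Truncation at $\delta$ increases the second by at most $8\delta$. Set $\Phi(x)=e^{-\nu x}F(e^x)$. Since $\cos\pi\nu\le-\frac12$ and $100^{5/6}<46.5$,

$$
\int_{\mathbb R}\Phi(x)\,dx\le\frac{\pi}{\nu\sin\pi\nu}\cdot\frac{m\cos\pi\nu+m^\nu}{m+1}+8\delta\le-\frac1{20}. \tag{7}
$$

The function $F$ is Lipschitz, and $|F(v)|+|vF'(v)|$ is $O(v)$ near zero and $O(\log v)$ near infinity. Hence $|\Phi(x)|+|\Phi'(x)|\le C_0e^{-|x|/6}$ almost everywhere, for an absolute constant $C_0$.

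Tilt the law of the background by the martingale $z_\tau^\nu$, and write $\tilde{\mathbb E}$ for the new expectation. Under the new law, $S_\tau=\log z_\tau$ is a compound Poisson process with drift $d_\nu=\Lambda'(\nu)>0$ and upward jumps of size at most $h$. Let

$$
V(x)=\tilde{\mathbb E}\int_0^\infty\mathbf 1\{S_\tau\le x\}\,d\tau .
$$

Since $\tilde{\mathbb E}e^{-(\nu-1/2)S_\tau}=e^{\tau\Lambda(1/2)}$, Markov's inequality shows that $V$ is finite and $V(0)\le1/a$. We claim that

$$
\big|d_\nu(V(x)-V(0))-x\big|\le h\qquad(x\ge0). \tag{8}
$$

For $0\le x'\le x$, let $\tau'$ be the first time that $S$ exceeds $x'$. Then $S_{\tau'}\in(x',x'+h]$ and $\tilde{\mathbb E}\tau'\le V(x')<\infty$. The strong Markov property and Wald's identity give

$$
V(x)=\tilde{\mathbb E}S_{\tau'}/d_\nu+\tilde{\mathbb E}V(x-S_{\tau'}).
$$

As $V$ is nondecreasing, $x'=x$ gives the upper bound in (8), and $x'=x-h$ gives the lower bound for $x\ge h$. The lower bound is immediate for $x<h$.

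Changing measure yields

$$
\int_0^\infty\mathbb EF(v_0z_\tau)\,d\tau=v_0^\nu\int_{\mathbb R}\Phi(x+\log v_0)\,dV(x).
$$

In the last integral, the range $x\le0$ contributes $O(v_0^{1/6})$. On $x>0$, integrate by parts and use (8). Combined with (7), this gives

$$
d_\nu\int_{\mathbb R}\Phi(x+\log v_0)\,dV(x)\le\int_{\log v_0}^\infty\Phi+h\int_{\mathbb R}|\Phi'|+o(1)\le-\frac1{20}+12C_0h+o(1).
$$

Choose $h_0$ with $12C_0h_0\le1/100$. Since $d_\nu$ is bounded above, the time integral is at most $-C^{-1}\beta^{2\nu}$ for small $\beta$. By (4), the part with $\tau>2T$ is $O(Le^{-2aL^2})$ in absolute value. Thus (3) gives

$$
\Gamma\le r\beta^2-C^{-1}r^2\beta^{2\nu}+Cr^2L^{-1}\beta^{2\nu}+Cre^{-aL^2}.
$$

The negative term dominates, because $\beta^2\le\beta^{1/3}\beta^{2\nu}$. ∎

#### Step 2: stability on one side of a curve

**Lemma A.4.** *Let $h\le h_0$, $\phi=\phi_{3/4,h}$, $\lambda\in\mathbb R$ and $\epsilon,A>0$. There is a clock system that memorizes a direction and satisfies, on $K$,*

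$$
\Gamma\le\epsilon\ \text{ everywhere},\qquad \Gamma\ge-\epsilon\ \text{ where }\phi\le\lambda-\epsilon,\qquad \Gamma\le-A\ \text{ where }\phi\ge\lambda+\epsilon .
$$

*Proof.* Let $2\ell_0=\min_K(\phi-\phi_{2/3,h})>0$. Decreasing $\epsilon$ strengthens the claim, so assume $\epsilon\le\ell_0$. Put $\lambda_j=\lambda+j\ell_0$ for $0\le j\le N$, where $N$ is chosen so that $\lambda_N\ge\max_K\phi$.

For each $j$, take the system of Step 1 at level $\lambda_j$ and multiply its rates by $\beta^{-3/2}$. Call the resulting exponent $\Gamma_j$. Lemma A.3 applies on $\{\phi\le\lambda_j+2\ell_0\}$. As $\beta\to0$, it gives three uniform statements:

- On $\{\phi\le\lambda_j+2\ell_0\}$, we have $\Gamma_j\le CL\beta^{1/6}\to0$.
- On the compact set $\{\phi\le\lambda_j-\epsilon\}$, we have $\bar\nu>\frac34$, so $\Gamma_j\to0$.
- On the compact set $\{\lambda_j+\epsilon\le\phi\le\lambda_j+2\ell_0\}$, we have $\nu<\frac34$, so $\Gamma_j\to-\infty$.

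Choose the values of $\beta$ successively for $j=0,\dots,N$. Require $\Gamma_j\le\epsilon/(N+1)$ on the first set and $|\Gamma_j|\le\epsilon/(N+1)$ on the second. On the third, require

$$
\Gamma_j\le-A-\epsilon-\sum_{i<j}\max_K|\Gamma_i| .
$$

The tensor product has exponent $\Gamma=\sum_j\Gamma_j$. It satisfies $\Gamma\le\epsilon$ where $\phi\le\lambda+\epsilon$, and $|\Gamma|\le\epsilon$ where $\phi\le\lambda-\epsilon$. If $\phi(\theta)\ge\lambda+\epsilon$, then $\theta$ lies in the third set for some $j$, and in the first set for all later indices. The later terms sum to at most $\epsilon$, so $\Gamma(\theta)\le-A$. ∎

#### Step 3: isolating a point

For $h\le h_0$, let

$$
\psi_h(\theta)=\log\frac{\log(1+th)}{-\log(1-sh)} .
$$

**Lemma A.5.** *There are $h_1,h,h_2\in(0,h_0]$ such that $\psi=\psi_h$ and $\phi^{(i)}=\phi_{3/4,h_i}$ have the following property. If $\theta\ne\theta_0$ are points of $K$ and $\psi(\theta)\ge\psi(\theta_0)$, then $\phi^{(i)}(\theta)>\phi^{(i)}(\theta_0)$ for some $i\in\{1,2\}$.*

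*Proof.* Each of these functions has the form $a(t)-b(s)$. Both $e^a$ and $e^b$ increase and vanish at zero, with $e^a$ strictly concave and $e^b$ strictly convex. Thus $0<ta'(t)<1<sb'(s)$. Both products tend uniformly to $1$ as the parameter $h$ tends to zero.

Fix a compact interval in $(0,1)$ that contains all values of $s$ and $t$ arising from $K$. Take $h_1=h_0$, then $h$ sufficiently small, and then $h_2$ smaller still. Writing $\psi=a-b$ and $\phi^{(i)}=a_i-b_i$, we obtain on that interval

$$
a_1'<a'<a_2',\qquad b_2'<b'<b_1'.
$$

Let $\Delta$ denote the increment from $\theta_0$ to $\theta$. By hypothesis $\Delta a\ge\Delta b$, and $(s,t)\ne(s_0,t_0)$. There are three cases.

- If $s\ge s_0$, then $t>t_0$, and $\Delta a_2>\Delta a\ge\Delta b\ge\Delta b_2$.
- If $s<s_0$ and $t\ge t_0$, then both $\phi^{(i)}$ increase strictly.
- If $s<s_0$ and $t<t_0$, then $\Delta a_1>\Delta a\ge\Delta b>\Delta b_1$. ∎

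#### Step 4: approximation

Fix $\theta_0\in K$. Consider a one-dimensional system with one retain clock and one forget clock, both with Hessian equal to the number $h$ of Lemma A.5. Give them the respective rates

$$
M\qquad\text{and}\qquad Me^{-\psi(\theta_0)}+\frac{f(\theta_0)}{\log(1+t_0h)},
$$

which are positive for large $M$. The exponent is

$$
\Gamma_0(\theta)=M\,|\log(1-sh)|\,\big(e^{\psi(\theta)-\psi(\theta_0)}-1\big)+f(\theta_0)\frac{\log(1+th)}{\log(1+t_0h)},
$$

so $\Gamma_0(\theta_0)=f(\theta_0)$.

Let $Q=\{\theta\in K:\phi^{(i)}(\theta)\le\phi^{(i)}(\theta_0)\text{ for }i=1,2\}$. The second term of $\Gamma_0$ is less than $f+\epsilon$ on an open neighborhood of $\theta_0$. By Lemma A.5, the first term is nonpositive on $Q$. As $M\to\infty$, it tends to $-\infty$ uniformly on the part of $Q$ outside that neighborhood. Fix $M$ so that $\Gamma_0<f+\epsilon$ on $Q$.

The compact set $E=\{\theta\in K:\Gamma_0\ge f+\epsilon\}$ is disjoint from $Q$. Hence there is $\epsilon'\in(0,\epsilon]$ such that

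$$
\max_i\big(\phi^{(i)}(\theta)-\phi^{(i)}(\theta_0)\big)\ge2\epsilon'\qquad\text{for all }\theta\in E .
$$

For $i=1,2$, apply Lemma A.4 to $\phi^{(i)}$, with level $\phi^{(i)}(\theta_0)+\epsilon'$, tolerance $\epsilon'$, and $A=1+\max_K|\Gamma_0-f|$. Take the tensor product of these two systems with the one-dimensional system. Each new factor adds at most $\epsilon$ everywhere and at least $-\epsilon$ at $\theta_0$. At each point of $E$, one of them adds at most $-A$. The resulting exponent $\Gamma_{\theta_0}$ therefore satisfies

$$
\Gamma_{\theta_0}\le f+3\epsilon\ \text{ on }K,\qquad \Gamma_{\theta_0}(\theta_0)\ge f(\theta_0)-2\epsilon .
$$

By continuity, $\Gamma_{\theta_0}>f-3\epsilon$ near $\theta_0$. Cover $K$ by finitely many such neighborhoods, and take the direct sum of the corresponding systems. Its exponent is within $3\epsilon$ of $f$ on $K$.

Finally, add one more summand from Lemma A.4, with level below $\min_K\phi-\epsilon$ and with $A=1+\max_K|f|$. It supplies a memorized direction and preserves the approximation. Lemma 3.4 converts the system into a dataset with total error at most $4\epsilon$. Replacing $\epsilon$ by $\epsilon/4$ proves the theorem. ∎

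### A.7 Proof of Corollary 3.9

For part 1, apply Theorem 3.8 on $K_-\cup K_+$, with $f=\pm1$ on $K_\pm$ and $\epsilon=\frac12$.

For part 2, apply it with $f=-1$ and $\epsilon=\frac12$. By Lemma 3.4, the resulting dataset resists on $K$ for every large padding size $n$, with the dimension and the nonzero samples fixed. We add one coordinate that contains a rare outlier, the standard way to separate moments from typical behavior (compare Ziyin et al., 2023). Among the retain padding samples, give $\lfloor\sqrt n\rfloor$ of them curvature $1$ in the new coordinate, and give one more curvature $n^3$. The old coordinates evolve as before, and the memorized direction is unchanged.

The multiplier of the new coordinate is $1-s$ with probability $(1+o(1))B/\sqrt n$. With probability $O(1/n)$, the batch contains the outlier or at least two modified samples, and the multiplier then has absolute value at most $2n^3$. Otherwise the multiplier is $1$. For large $n$, the exponent of this coordinate is thus at most

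$$
-\frac{Bs}{2\sqrt n}+O\Big(\frac{\log n}n\Big)<0,
$$

uniformly on $K$. So the model still resists on $K$.

Let $d$ be the dimension, which does not depend on $n$. Each entry of $S$ is at most $\sqrt d\,\max\|D_{ij}\|$, so $\sigma\le\sqrt d\,n^2$. The right side of (2) is therefore $O(\sqrt n)$, while the left side is at least $(1-\alpha)n^2$. Their ratio tends to infinity uniformly on $K$. ∎
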